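# A Sharp Threshold for Parameter-free Ensembles of SC-Adagrad Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

SC-Adagrad can adapt to an unknown strong convexity parameter $\lambda$ if many copies of it run under a master. A surrogate loss pulls each copy toward the master's point at a rate $\beta/t$, and the regret bound grows as $\beta d\log T$. We determine how far $\beta$ can be lowered. For $\beta>1/2$, regret $O(d\log T/\lambda)$ is attainable for all $\lambda$ at once. For $\beta<1/2$ it is not, for any master and any number of experts: logarithmic regret at $\lambda=1$ forces regret $T^{(1-2\beta)/(3-2\beta)-\epsilon}$ at a smaller constant $\lambda$, already in dimension five. For experts that receive the plain gradient ($\beta=0$), the exponent $1/3$ is optimal on boxes. It follows that retuning such an ensemble cannot remove the factor $d$.

## 1 Introduction

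We study online convex optimization with gradient feedback. In each of $T$ rounds:

- the learner plays a point $\mathbf x_t$ of a convex set $C$;
- an adversary who has seen $\mathbf x_t$ picks a loss $f_t$;
- the learner pays $f_t(\mathbf x_t)$ and observes $\mathbf g_t=\nabla f_t(\mathbf x_t)$.

Performance is measured by
$$\text{Regret}=\sum_{t=1}^T f_t(\mathbf x_t)-\min_{\mathbf z\in C}\sum_{t=1}^T f_t(\mathbf z).$$
For $\lambda$-strongly convex losses with $\lambda$ known, the optimal regret is logarithmic in $T$ [2, 3].

Gouda, Naveed and Kamath [1] handle unknown $\lambda$ by placing SC-Adagrad experts under a master, and state an $O(d\log T)$ bound. Their experts do not use $\mathbf g_t$ itself. They add a pull toward $\mathbf x_t$, which is dense even when $\mathbf g_t$ is sparse. The constant that sets the strength $\beta$ of this pull also multiplies $d\log T$ in the bound. Weakening or deleting the pull is therefore a natural way to improve the method.

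We show that this is possible down to $\beta=1/2$ and no further (Theorems 1 and 2). The lower bound holds for every rule that plays convex combinations of the experts, even if they vastly outnumber the dimensions. With no pull, the best regret on boxes is $T^{1/3\pm o(1)}$ (Theorems 1 and 3). The threshold also implies that $d\log T$ is optimal for this design (Theorem 4).

## 2 Related Work

SC-Adagrad [4] and SAdam [5] are coordinate-wise methods with $O(d\log T)$ regret when $\lambda$ is known. MetaGrad [6] introduced surrogate losses and a tilted exponential weights master to learn the curvature. Maler [7] introduced the surrogate used in [1], and attains $O(\log T)$ with gradient descent experts. Recent methods avoid ensembles altogether [8, 9], but still use a quadratic term centered at $\mathbf x_t$.

Ensembles are known to work without such a term in two settings. For convex losses, unmodified experts can share the master's gradient [10]. For strongly convex losses, unmodified experts suffice if each queries its own gradient [11]. The case $\beta=0$ of our result shows that unmodified SC-Adagrad experts sharing one gradient cannot adapt to strong convexity.

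The closest lower bounds concern a single run of gradient descent. With steps $c/t$ on a stochastic problem of curvature $\lambda$, the rate deteriorates when $c\lambda<1/2$ [12, 13]. Our constant $1/2$ comes from the same comparison of $t^{-\beta}$ with $t^{-1/2}$. Those examples do not constrain an ensemble, which may contain a suitable step size for every $\lambda$. We know of no earlier lower bound for this problem that covers arbitrary masters and exceeds the logarithmic bound of [3].

## 3 Setup

### 3.1 Notation

Vectors are bold and $\|\cdot\|$ is the Euclidean norm. Squares and quotients of vectors are entrywise. When one coordinate is fixed, we drop its index and the boldface.

### 3.2 Assumptions and Definitions

**Assumption 1.** The set $C\subseteq[0,1]^d$ is closed, convex and contains the origin.

**Assumption 2.** Every $f_t$ is $\lambda$-strongly convex, with $\lambda\in(0,1]$, and $\|\nabla f_t\|_\infty\le1$ on $C$. The learner knows $C$ and $T$ but not $\lambda$.

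**Definition 1 (Worst-case regret).** $R_T(\lambda)$ is the supremum of the expected regret over adversaries that obey Assumption 2. For a deterministic learner, this equals the supremum over fixed loss sequences.

The regret against $\mathbf z$ is at most
$$Q_\lambda(\mathbf z)=\sum_t\Big(\langle \mathbf g_t,\mathbf x_t-\mathbf z\rangle-\frac\lambda2\|\mathbf x_t-\mathbf z\|^2\Big).\tag{1}$$
Our adversaries use $f_t(\mathbf x)=\langle\mathbf g_t,\mathbf x-\mathbf x_t\rangle+\frac\lambda2\|\mathbf x-\mathbf x_t\|^2$, for which (1) is exact.

**Definition 2 (Weighted projection).** $\Pi^{\mathbf v}_C(\mathbf y)$ minimizes $\sum_i v_i(z_i-y_i)^2$ over $\mathbf z\in C$. On a box it clips each coordinate.

**Definition 3 (Tame sequence).** A real sequence is *$L$-tame* if, for every $m$, every sum of $m$ consecutive terms has absolute value at most $L\sqrt m$.

## 4 Algorithm

### 4.1 The ensemble

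**Algorithm 1 ($\beta$-ensemble).** There are finitely many experts. Each has its own parameters $c>0$, $\mu\in[0,1]$ and $\delta>0$, subject to $c\mu=\beta$. It starts at $\mathbf y_1=\mathbf 0$ with $\mathbf v_0=\delta\mathbf 1$. In round $t$:

1. The master chooses a probability vector $(w_{t,j})_j$ and plays $\mathbf x_t=\sum_j w_{t,j}\mathbf y_t^j$.
2. Each expert computes
$$\mathbf h_t=\mathbf g_t+\mu(\mathbf y_t-\mathbf x_t),\qquad \mathbf v_t=\mathbf v_{t-1}+\mathbf h_t^2,\qquad \mathbf y_{t+1}=\Pi_C^{\mathbf v_t}(\mathbf y_t-c\,\mathbf h_t/\mathbf v_t).$$

The weights may be any randomized function of the past. The number of experts and their parameters may depend on $T$ and $C$.

An expert of [1] with learning rate $\eta$, step constant $\alpha$, damping $\delta_0$ and Euclidean gradient bound $G$ has
$$c=\alpha/\eta,\qquad \mu=2\eta G^2,\qquad \delta=\delta_0/\eta^2,\qquad\text{so that}\quad \beta=2\alpha G^2.\tag{2}$$
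A common $\beta$ thus means a common $\alpha$. The final optimization over $\eta$ in [1] treats $\alpha$ as fixed, although the pseudocode sets $\alpha=1/(4\eta^2)$. Theorem 4 covers both readings.

### 4.2 The adversary

Fix $\beta\in[0,1/2)$ and put
$$\phi=\frac{1-2\beta}{3-2\beta}.$$
Fix $\epsilon\in(0,\phi/5)$ and take $T$ large. Set
$$\ell=T^{-\epsilon},\qquad \sigma=1-3\ell,\qquad B=T^{\phi-3\epsilon},\qquad \ell'=\sqrt{B/T}\le \ell,$$
$$C=[0,\ell]^3\times[0,\ell']\times[0,1].$$
Let $t_0$ be the least even integer $\ge2/\ell$, and let $s$ be the least odd integer $\ge T^{(1+\phi)/2}$. Let $u=A\sqrt{(\ln T)/s}$, where $A\ge1$ depends only on $\beta$ and is fixed in Lemma 4.

We use two rules for the gradient in a coordinate.

- *Idle:* $g_t=\sigma$ for $t\le t_0$. Afterwards, $g_t=-\sigma$ for odd $t$, and $g_t=\sigma+\frac2{t-1}+x_t$ for even $t$.
- *Hold at $z$:* $g_t=\xi_t+x_t-z$, where the $\xi_t$ are fresh, independent and uniform on $\{\pm\sigma\}$.

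**Algorithm 2 (Adversary).** Coordinate 1 idles. Coordinate 2 holds at $\ell$. Coordinate 3 idles before round $s$ and holds at $u$ from round $s$ on. Coordinate 5 has zero gradient and serves only to make the diameter at least 1. Coordinate 4 has two versions.

- In the *base game*, it idles throughout and $\lambda=1$.
- In the *attack game* with parameters $n$ and $\lambda'\in(0,1]$, it idles through round $n$ and then uses $g_t=\lambda'(x_t-\ell')$. Here $\lambda=\lambda'/160$ in all rounds.

Both games obey Assumption 2, because $|g_t|\le\sigma+2\ell$ in the first four coordinates. While a coordinate idles or holds, every expert has
$$1-10\ell\le h_t^2\le1.\tag{3}$$

The idea is as follows. Coordinate 1 charges the master for its average step size. Reaching $u$ in coordinate 3 with small steps requires an accumulated gradient that carries experts with larger steps past $u$. For $\beta<1/2$, this overshoot fades too slowly for those experts to be usable later. Coordinate 2 disqualifies experts that avoid the overshoot by having a large $\delta$. The master is left with small steps, and coordinate 4 then demands large ones.

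## 5 Regret Analysis

Fix a function $b=b(T)\ge1$ with $b=T^{o(1)}$, and a $\beta$-ensemble with $R_T(1)\le b\ln T$ on $C$.

The letter $K$ denotes constants that depend only on $\beta$ and $\epsilon$. The symbols $O(\cdot)$ and $\asymp$ hide such constants. We write $X\lesssim Y$ for $X\le Kb^KY$, and $X\ll Y$ for $X\le T^{-1/K}Y$. Thus $X\lesssim Y\ll Z$ implies $X\ll Z$ for large $T$. No constant depends on the experts or on $\lambda'$.

### 5.1 Preliminaries

#### Lemma 1

*Suppose a coordinate idles in rounds $1,\dots,m$. Every expert is at $0$ in each odd round $t\le m+1$. In an even round $t\in(t_0,m]$, it is at the smaller of $c\sigma/v_{t-1}$ and the side length. These $m$ rounds contribute at least $\frac12\sum_{t\le m}x_t-\frac\lambda2mz^2-4$ to (1).*

**Proof.** All experts stay at $0$ through round $t_0+1$. Suppose they are all at $0$ in an odd round $t>t_0$. Then $x_t=0$ and $h_t=-\sigma$, which gives the stated position in round $t+1$.

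Next, $h_{t+1}\ge g_{t+1}-x_{t+1}=\sigma+2/t$. By (3), $(h_{t+1}-\sigma)v_t\ge1\ge\sigma h_{t+1}^2$. This rearranges to $h_{t+1}/v_{t+1}\ge\sigma/v_t$, so every expert returns to $0$.

With $x=x_{t+1}$, the two rounds contribute
$$\sigma z+(\sigma+\tfrac2t+x)(x-z)-\tfrac\lambda2z^2-\tfrac\lambda2(x-z)^2\ \ge\ \tfrac12x-\tfrac{2z}t-\lambda z^2.$$
Each of the first $t_0$ rounds contributes $-\sigma z-\frac\lambda2z^2$. An unpaired last round contributes at least $-\frac\lambda2z^2$. Finally, $z(t_0+2\ln T)\le4$. ∎

For an expert in coordinate 2 or 3, define
$$P_t(a)=\prod_{r=a}^{t-1}\Big(1-\frac\beta{v_r}\Big),\qquad k_t(r)=\frac{P_t(r+1)}{v_r}\quad(r<t).$$

#### Lemma 2

*The following hold on every sample path, with constants depending only on $\beta$.*

*(a) We have $P_t(a)\asymp\big(\frac{\delta+a}{\delta+t}\big)^\beta$ and $k_t(r)=\theta(r)(\delta+r)^{\beta-1}(\delta+t)^{-\beta}$ with $\theta\asymp1$. On $[s,t)$, the supremum norm and total variation of $\theta-1$ are $O(\ell\ln T)$.*

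*(b) If $(p_r)$ is $L$-tame on $[a,a']$ and $a'<t$, then*
$$\Big|\sum_{r=a}^{a'}k_t(r)p_r\Big|\le KL\,\frac t{\delta+t}\cdot\frac{P_t(a)}{\sqrt{\min(\delta+a,t)}}.$$

**Proof.** (a) We have
$$\frac{k_t(r-1)}{k_t(r)}=1+\frac{h_r^2-\beta}{v_{r-1}}>1.$$
By (3), the logarithm of this ratio is $(1-\beta)\ln\frac{\delta+r}{\delta+r-1}+O(\ell/r+1/r^2)$. Hence the increments of $\ln\theta$ are $O(\ell/r+1/r^2)$. Also $\ln\theta(t-1)=O(\ell+1/t)$. Summing the increments proves the claims about $\theta$. The claim about $P_t$ follows from $P_t(a)=(v_a-\beta)k_t(a)$.

(b) Since $k_t$ decreases, summation by parts bounds the sum over a block of length $m$ starting at $r$ by $k_t(r)L\sqrt m$. If $\delta>t$, a single block gives $KL\sqrt t/\delta$, which suffices.

If $\delta\le t$, use the blocks on which $2^i\le\frac{\delta+r}{\delta+a}<2^{i+1}$. The total is at most
$$KL(\delta+a)^{\beta-1/2}(\delta+t)^{-\beta}\sum_{i\ge0}2^{i(\beta-1/2)}.$$
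The series converges because $\beta<1/2$. ∎

### 5.2 Meta Regret

The master's cost in the first three coordinates is measured by
$$\kappa_t=x_{t,1}+(x_{t,2}-\ell)^2+\mathbb 1\{t\ge s\}(x_{t,3}-u)^2.$$

#### Lemma 3

*There is an even $n\in[T^{1-\epsilon},T/2]$ such that, for every $\lambda'$, the attack game satisfies*
$$R_T(\lambda)\ge\frac12\mathbb E\sum_t\kappa_t+\frac{\lambda'}2\mathbb E\sum_{t>n}(x_{t,4}-\ell')^2-\frac\lambda2n\ell'^2-O(\ln T).\tag{4}$$
*If $R_T(\lambda)\le B$, then the following event $\mathcal E$ has probability at least $1/2$: both noise sequences $(\xi_t)$ are $\sqrt{6\ln T}$-tame, and*
$$\kappa_n\lesssim\frac1n,\qquad\sum_{t\le n}\kappa_t\lesssim\ln T,\qquad\sum_{t\le T}\kappa_t\le40B.$$

**Proof.** In conditional expectation, a round of holding at $z$ contributes $(1-\lambda/2)(x_t-z)^2$ to the regret against $z$.

In the base game, compare with $(0,\ell,u,0,0)$. Lemma 1 and $su^2=A^2\ln T$ give $\mathbb E\sum_t\kappa_t\lesssim\ln T$. The sum of $1/n$ over even $n\in[T^{1-\epsilon},T/2]$ is at least $\frac\epsilon3\ln T$. So some such $n$ has $\mathbb E\kappa_n\lesssim1/n$.

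In the attack game, comparing with $(0,\ell,u,\ell',0)$ gives (4). If $R_T(\lambda)\le B$, then (4) gives $\mathbb E\sum_t\kappa_t\le4B$. The plays and gradients of the first $n$ rounds have the same law in both games. By Markov's inequality, each of the three bounds on $\kappa$ fails with probability at most $1/10$. By Hoeffding's inequality and a union bound over intervals, tameness fails with probability at most $4/T$. ∎

### 5.3 Expert Positions

In this subsection we work in the attack game, on the event $\mathcal E$. Put
$$\omega=(s/n)^\beta,\qquad\zeta=u\omega,\qquad M=\ell^2\sqrt s.$$
The choice of $s$ gives $\omega\sqrt s\ge T^\phi$ and $n\omega^2/s=(n/s)^{1-2\beta}\ge\frac12T^{\phi-\epsilon}$. Consequently
$$\sqrt{B/n}\ll\omega/\sqrt s\le\zeta,\qquad B/M\ll\omega,\qquad1/\sqrt s\ll\ell^2\omega.\tag{5}$$

Define the *speed* of an expert as $q=cn/(\delta+n)$. For even $t\in[n,2n]$, Lemma 1 in coordinate 1 gives
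$$\sum_jw_{t,j}\min(q_j,n\ell)\le3n\kappa_t.\tag{6}$$

Consider a coordinate that holds at $z$. Write $e_t=y_t-z$ and $p_t=(1-\mu)g_t+\mu\xi_t$, so that $h_t=\mu e_t+p_t$. Before clipping, the update is
$$e_{t+1}=(1-\beta/v_t)e_t-cp_t/v_t.$$
Let $F_t(a)=-c\sum_{r=a}^{t-1}k_t(r)p_r$. Clipping at $\ell$ only lowers $y$, and clipping at $0$ only raises it. As in the usual formula for a reflected random walk, iteration gives
$$e_t\le-zP_t(a)+F_t(a)\quad\text{if $a$ is the last round $\le t$ with }y_a=0,\tag{7}$$
$$e_t\ge P_t(a)e_a+F_t(a)\quad\text{if }y_r<\ell\text{ for all }r\in(a,t].\tag{8}$$
Every expert is at $0$ when holding begins, so the round $a$ in (7) is a holding round.

By Cauchy–Schwarz, $g$ and $p$ are $L$-tame on the holding rounds up to $n$, with $L\lesssim\sqrt{\ln T}$. They are $O(\sqrt B)$-tame on all holding rounds. Splitting the sum at $n$ and applying Lemma 2(b) gives, for $t\le2n$,
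$$|F_t(a)|\lesssim q\Big(\frac{\sqrt{\ln T}\,P_t(a)}{\sqrt{\min(\delta+a,t)}}+\sqrt{B/n}\Big).\tag{9}$$
The first term is absent when $a\ge n$.

In coordinate 3, define the accumulated gradient
$$S(a)=-\sum_{r=a}^{n-1}r^{\beta-1}n^{-\beta}g_r,\qquad Z=\max_{s\le a\le n}S(a)=S(a^*)\ge0.$$
These quantities are the same for all experts.

#### Lemma 4

*We have $\zeta\lesssim Z\lesssim\zeta$ and $a^*\lesssim s$.*

**Proof.** The block argument of Lemma 2(b) gives
$$|S(a)|\lesssim\zeta\,(s/a)^{1/2-\beta}.\tag{10}$$
Both claims will therefore follow from $Z\gtrsim\zeta$.

Fix an expert. By Lemma 2(a), $k_n(r)=\chi(r)r^{\beta-1}n^{-\beta}$, where $\chi=\theta\psi$ and
$$\psi(r)=\Big(\frac r{\delta+r}\Big)^{1-\beta}\Big(\frac n{\delta+n}\Big)^\beta.$$
The function $\psi$ increases to $\psi(n)=q/c$. For $s\le a<n$, summation by parts gives
$$-\sum_{r=a}^{n-1}k_n(r)g_r=\chi(a)S(a)+\sum_{r=a+1}^{n-1}\big(\chi(r)-\chi(r-1)\big)S(r).\tag{11}$$
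Let $\Delta=\sqrt\ell\,\zeta$, so that $2/n\le\Delta\ll\zeta$. By Lemma 2(a) and (10), replacing $\chi$ by $\psi$ changes the right side by at most $\psi(n)\Delta$. Hence (11) is at most $(q/c)(Z+\Delta)$.

Choose $A$ large enough that Lemma 2(b) gives
$$\beta\Big|\sum_{r=a}^{n-1}k_n(r)\xi_r\Big|\le\tfrac12uP_n(a)\qquad(a\ge s).\tag{12}$$
Since $P_n(a)\ge\omega/K$, inequality (7) yields $e_n\le-\zeta/K+q(Z+\Delta)$. This remains true with $\min(q,n\ell)$ in place of $q$, because $e_n\le\ell$ and $n\ell\Delta\ge2\ell$.

Average over the master's weights and use (6):
$$-\sqrt{\kappa_n}\le x_{n,3}-u\le-\zeta/K+3n\kappa_n(Z+\Delta).$$
Here $\sqrt{\kappa_n}\ll\zeta$ and $n\kappa_n\lesssim1$. Thus $Z+\Delta\gtrsim\zeta$, and so $Z\gtrsim\zeta$. ∎

Call an expert *fast* if $q>M$. Among the others, call it *damped* if $\delta>\ell s$, and *regular* otherwise.

#### Lemma 5

*There is $Y\ge0$ with $Y\lesssim\zeta$ such that, for all $t\in[n,5n/4]$:*

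*(a) every regular expert has $y_{t,3}-u\ge cZ/8-Y$;*

*(b) every damped expert has $\ell-y_{t,2}\ge\ell^2\omega$.*

**Proof.** (a) By (5), (7) and (9), a regular expert satisfies
$$y_{r,3}\lesssim u+M\sqrt{(\ln T)/s}\ll\ell$$
throughout $[s,5n/4]$. So (8) applies on this interval.

For this expert, $1-\ell\le\psi\le1$ on $[s,n]$. By (10) and Lemma 4, the quantity (11) at $a=a^*$ is at least $Z/2$. Now use (8) and (12), with $e_{a^*}\ge-u$ and $c(1-\mu)=c-\beta\ge0$:
$$e_n\ge(c-\beta)Z/2-\tfrac32uP_n(a^*).$$
Since $\delta+a^*\lesssim s$, we have $P_n(a^*)\lesssim\omega$. Thus $e_n\ge cZ/2-Y$ for some $Y\lesssim\zeta$ common to all regular experts.

Finally, $P_t(n)\in[1/2,1]$ and $|F_t(n)|\lesssim c\sqrt{B/n}\ll cZ$. Applying (8) with $a=n$ proves (a).

(b) Apply (7) in coordinate 2, and write $P=P_t(a)$. Since $\delta>\ell s$, we have $P\gtrsim(\ell s/n)^\beta\ge\sqrt\ell\,\omega$. By (9) and (5),
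$$|F_t(a)|\lesssim\ell^{3/2}\sqrt{\ln T}\,P+\ell^2\omega\ll\ell P.$$
Therefore $e_t\le-\ell P/2\le-\ell^2\omega$. ∎

### 5.4 Total Regret

#### Theorem 1

*Fix $\beta\in[0,1/2)$, $\phi=\frac{1-2\beta}{3-2\beta}$, $\epsilon\in(0,\phi/5)$ and $1\le b=T^{o(1)}$. There is $K=K(\beta,\epsilon)$ such that, for all large $T$, every $\beta$-ensemble on the five-dimensional box of Section 4.2 satisfies*
$$R_T(1)\le b\ln T\quad\Longrightarrow\quad R_T\Big(\frac1{Kb^K}\Big)\ge T^{\phi-5\epsilon}.$$

In particular, no $\beta$-ensemble guarantees $R_T(\lambda)\le T^{o(1)}/\lambda$ uniformly in $\lambda$. When $b$ is constant, the bad value of $\lambda$ is constant too.

**Proof.** Consider the attack game, with $\lambda'$ to be fixed below. If $R_T(\lambda)>B$, the regret is already large enough. Otherwise work on $\mathcal E$.

Call an even round $t\in(n,5n/4]$ *good* if $\kappa_t\le4000B/n$. At most $n/100$ rounds violate this inequality, so at least $n/10$ rounds are good.

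In a good round, let $W_f$ and $W_d$ be the total weights of the fast and the damped experts. By (6) and (5), $W_f\le3n\kappa_t/M\ll\omega$. No expert exceeds $\ell$ in coordinate 2, so Lemma 5(b) and (5) give $W_d\le\sqrt{\kappa_t}/(\ell^2\omega)\ll\omega$.

No expert is negative in coordinate 3, so Lemma 5(a) gives
$$\sqrt{\kappa_t}\ge x_{t,3}-u\ge\frac Z8\sum_{j\text{ regular}}w_{t,j}c_j-Y-u(W_f+W_d).$$
By Lemma 4 and (5), it follows that
$$\sum_{j\text{ regular}}w_{t,j}c_j\le\Gamma,$$
where $1\le\Gamma\lesssim1$ is deterministic and independent of $\lambda'$. Fix $\lambda'=1/(4\Gamma)$.

In coordinate 4, every expert is at $0$ in round $n+1$ and has $v_t\ge n/2$ from then on. It rises by at most $2(c\lambda'+\beta)\ell'/n$ per round. Up to round $5n/4$, its position is therefore at most $(c\lambda'/2+1/4)\ell'$. In a good round,
$$x_{t,4}\le\big(\tfrac18+\tfrac14+W_f+W_d\big)\ell'\le\ell'/2.$$

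Substituting into (4) and using $\lambda=\lambda'/160$ gives
$$R_T(\lambda)\ge\frac{\lambda'}2\cdot\frac12\cdot\frac n{10}\cdot\frac{\ell'^2}4-\frac\lambda2n\ell'^2-O(\ln T)=\frac\lambda2n\ell'^2-O(\ln T).$$
Since $n\ell'^2\ge T^{\phi-4\epsilon}$ and $\lambda\ge1/(Kb^K)$, this exceeds $T^{\phi-5\epsilon}$. The theorem follows because $R_T$ is nonincreasing in $\lambda$. ∎

The next two theorems show that the threshold, and the exponent at $\beta=0$, are exact. They are proved in Appendices A and B.

#### Theorem 2

*For every $\beta>1/2$ there is a $\beta$-ensemble of $O(\log T)$ experts with $R_T(\lambda)=O_\beta(d\log T/\lambda)$ for all $\lambda\in(0,1]$.*

#### Theorem 3

*On every box obeying Assumption 1 there is a $0$-ensemble of $O(\log T)$ experts with $R_T(1)=O(d\log T)$ and $R_T(\lambda)=O(dT^{1/3}\log^2T/\lambda)$ for all $\lambda\in(0,1]$.*

**Remark.** In our notation, the inequality in Lemma 2 of [1] reads $h_{t,i}^2\le2\beta$. Their telescoping argument needs $h_{t,i}^2\le\beta$, because their Lemma 5 counts the surrogate's curvature twice. The weaker inequality nevertheless marks the true boundary $\beta=1/2$, once the master may be changed.

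We now return to the factor $d$. Here we use the normalization of [1] in place of Assumptions 1 and 2: Euclidean gradient norms and the Euclidean diameter are at most $1$.

#### Theorem 4

*Fix $d\ge5$, $\alpha>0$ and $\delta_0>0$. Consider any master over finitely many experts (2), with $G=1$ and learning rates in $[\frac1{10\sqrt T},\frac15]$. This range contains the grid of [1].*

*(a) If every expert has step constant at least $\alpha$, then on $[0,d^{-1/2}]^d$,*
$$R_T(1/5)\ge(1-o(1))\frac{\alpha d}{16}\ln T.$$

*(b) Suppose all experts have step constant $\alpha$, and $R_T(\lambda)=O_{\lambda,d}(\log T)$ for each fixed $\lambda$, uniformly over decision sets. Then $\alpha\ge1/20$. Hence the worst-case regret is at least $(1-o(1))\,d\ln T/320$.*

**Proof.** (a) Now let $\sigma=4/(5\sqrt d)$ and $t_1=\lceil32\delta_0d\sqrt T\rceil$. In every coordinate, use gradient $\sigma$ before round $t_1$, and then repeat the cycle $(-\sigma,\sigma,\sigma,\sigma)$. With $\lambda=1/5$, gradients have norm at most $1$ on the cube.

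Since $\mu\le2/5$, we have $|h_t-g_t|\le\sigma/2$, and so $v_{t+3}/v_t=1+O(1/t)$. If all experts start a cycle at $0$ in round $t$, each moves to $\min(c\sigma/v_t,d^{-1/2})$. The next three steps total at least $3c\sigma/(2v_{t+3})$ and return it to $0$.

Against the origin, the first round of a cycle contributes zero to (1). Every other round contributes at least $\frac\sigma2\sum_ix_{t,i}$. For $t\ge t_1$,
$$\frac{c\sigma^2}{v_t}\ge\frac\alpha{\delta_0/(\eta\sigma^2)+9\eta t/4}\ge\frac\alpha t.$$
For large $T$, the cycle starting at $t$ therefore contributes at least $\alpha d/(2t)$. Summing over cycles proves (a).

(b) Scale the box of Theorem 1 by $1/2$ and its gradients by $1/\sqrt5$, and add $d-5$ sides of length zero. The instance then has $G,D\le1$. In the units of Theorem 1, the experts have $\mu=\sqrt5\,\eta\le1$ and $\beta=10\alpha$. If $\alpha<1/20$, Theorem 1 with constant $b$ contradicts the hypothesis. ∎

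**Remark.** Part (a) also holds for SAdam experts, which [1] proposes as a way to remove $d$. Take the schedules of [5], where the momentum coefficient decays geometrically and the average $V_t$ gives $h_t^2$ a weight in $[\gamma/t,1/t]$. Then $tV_t$ replaces $\sum_{r\le t}h_r^2$, with $\gamma\sigma^2/4\le V_t\le9\sigma^2/4$ and $V_{t+1}/V_t=1+O(1/t)$. The update direction is $h_t+o(\sigma)$ for $t\ge t_1$. Every estimate in the proof therefore holds up to a factor $1+o(1)$.

## 6 Conclusion and Future Work

An ensemble of SC-Adagrad experts can be parameter-free when its pull exceeds $1/2$, and cannot when its pull is smaller. A pull above the threshold costs order $d\log T$, so the rate stated in [1] is the best this design allows.

Theorem 1 uses a box whose proportions depend on $T$, and experts that share a starting point and a value of $\beta$. We do not know whether it holds on a fixed cube or for unequal pulls below $1/2$. The exact exponent for $0<\beta<1/2$ and the case $\beta=1/2$ also remain open.

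## A Proof of Theorem 2

Let $\tau=1-\frac1{2\beta}\in(0,1)$. Use $N$ experts, indexed by $0\le j\le\lceil\log_2T\rceil$, with $\mu_j=\tau2^{-j}/6$, $c_j=\beta/\mu_j$ and $\delta=1$.

We use the master of [6] with the reduced rates $\eta_j=\tau\mu_j/(8d)$. Put $r_{t,j}=\langle\mathbf g_t,\mathbf x_t-\mathbf y_t^j\rangle$ and
$$E_{t,j}=\exp\sum_{a<t}(\eta_jr_{a,j}-\eta_j^2r_{a,j}^2),\qquad w_{t,j}\propto\eta_jE_{t,j}.$$
We have $\sum_jw_{t,j}r_{t,j}=0$, and $e^{z-z^2}\le1+z$ for $|z|\le1/2$. Hence $\sum_jE_{t,j}$ never increases. For each expert this gives
$$\sum_tr_t\le\frac{\ln N}\eta+\frac{\tau\mu}8\sum_t\|\mathbf x_t-\mathbf y_t\|^2.\tag{13}$$

Fix $\mathbf z\in C$, and write $\mathbf X_t=\mathbf x_t-\mathbf z$ and $\mathbf Y_t=\mathbf y_t-\mathbf z$. As in [4], nonexpansiveness of the weighted projection gives
$$\langle\mathbf h_t,\mathbf Y_t\rangle\le\sum_i\Big(\frac{v_{t,i}(Y_{t,i}^2-Y_{t+1,i}^2)}{2c}+\frac{c\,h_{t,i}^2}{2v_{t,i}}\Big).$$
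Summing over $t$ yields
$$\sum_t\langle\mathbf h_t,\mathbf Y_t\rangle\le\frac d{2c}+\frac1{2c}\sum_{t,i}h_{t,i}^2Y_{t,i}^2+\frac c2\sum_i\ln v_{T,i}.\tag{14}$$
Here $h_{t,i}^2\le(1+\mu)^2\le1+\tau/2$ and $\frac1{2c}=\mu(1-\tau)$. So $h_{t,i}^2/(2c)\le\mu(1-\tau/2)$.

Apply (13) and (14) to the identity
$$\langle\mathbf g_t,\mathbf X_t\rangle=r_t+\langle\mathbf h_t,\mathbf Y_t\rangle-\mu\|\mathbf Y_t\|^2+\mu\langle\mathbf X_t,\mathbf Y_t\rangle.$$
The quadratic terms of round $t$ total at most
$$\mu\Big(\frac\tau8\|\mathbf X_t-\mathbf Y_t\|^2-\frac\tau2\|\mathbf Y_t\|^2+\langle\mathbf X_t,\mathbf Y_t\rangle\Big)\le\frac{2\mu}\tau\|\mathbf X_t\|^2.$$
If $\lambda\ge1/T$, choose an expert with $\mu\in[\tau\lambda/12,\tau\lambda/6]$. The negative term in (1) absorbs these quadratic terms. What remains is
$$\frac{\ln N}\eta+\frac d{2c}+\frac{cd}2\ln(1+2T)=O_\beta(d\log T/\lambda).$$
If $\lambda<1/T$, the trivial bound $dT$ suffices. ∎

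## B Proof of Theorem 3

We may assume $T$ is large. Constants in this appendix are absolute.

**A fallback schedule.** Let $m=\lceil T^{1/3}\rceil$. For $1\le k\le\lceil\log_2T\rceil+1$, expert $k$ has $\mu=0$, $\delta=T$ and $c=2^{-k}T$. Its steps $c/v_{t,i}$ lie in $[2^{-k-1},2^{-k}]$ and change by a factor of at most $1+1/T$ per round.

Stage $k$ lasts $2^km$ rounds. It puts weight $1-w$ on expert $k$ and $w$ on expert $k+1$. The log-odds of $w$ start at $-2\ln T$ and rise by $\nu=4\ln T/(2^km)$ after each round. Every stage that is reached has $1/T\le\nu\le2^{-k}$.

We claim that this schedule, started at any time and from any expert positions, contributes at most $H/\lambda$ to (1), where $H=O(dT^{1/3}\log^2T)$.

Fix a coordinate with interval $I$, and a comparator $z\in I$. Let $y,y'$ be the two active positions and $\gamma,\gamma'$ their current steps. Define
$$\Psi=\min\Big\{\frac{(1-w)(y-a)^2}{2\gamma}+\frac{w(y'-a')^2}{2\gamma'}\ :\ a,a'\in I,\ (1-w)a+wa'=z\Big\}.$$
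The projected gradient inequality, applied to both experts at the minimizer, gives
$$g_t(x_t-z)\le\Psi-\Psi^++2^{-k},$$
where $\Psi^+$ uses the new positions with the old weights and steps.

Now let $y,y'$ be the new positions, and let $(a,a')$ attain $\Psi^+$. The differences $y-a$ and $y'-a'$ cannot have opposite signs, since otherwise both could be shrunk while keeping the constraint. Hence
$$\rho:=(1-w)|y-a|+w|y'-a'|\le|x_t-z|+2^{-k},\qquad\Psi^+=O(2^k\rho).$$

After the weights change, the pair $(a,\ z+e^{-\nu}(a'-z))$ is feasible. This moves $a'$ by at most $\nu$, and the coefficients in $\Psi$ grow by a factor $1+O(\nu)$. The potential therefore rises by at most
$$O\big(2^k\nu(\rho+\nu)\big)=O\Big(2^{-k}+\frac{\ln T}m|x_t-z|\Big).$$

At a stage boundary, the shared expert has weight at least $1-T^{-2}$ on both sides. Both potentials are then within $O(1)$ of that expert's $(y-z)^2/(2\gamma)$. The initial potential is $O(1)$, and there are $O(\log T)$ stages. Summing gives
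$$\sum_tg_t(x_t-z)\le O(m\log T)+O\Big(\frac{\log T}m\Big)\sum_t|x_t-z|.$$
Subtracting $\frac\lambda2\sum_t(x_t-z)^2$ leaves $O\big(m\log T+T\log^2T/(\lambda m^2)\big)$. Summing over coordinates proves the claim.

**The master.** Add an expert with $(c,\mu,\delta)=(2,0,1)$. Follow it through the first round at which the running sum (1) satisfies $\max_{\mathbf z}Q_1(\mathbf z)<-H$. Then run the fallback schedule. The switch is thus paid for by negative regret, an idea related to [14].

While the added expert is followed, (14) gives $Q_{1/2}(\mathbf z)\le\Lambda:=d/4+d\ln(1+T)$ for all $\mathbf z$. Together with the switching rule, this proves $R_T(1)\le\Lambda$.

For general $\lambda$, consider any prefix of rounds on which the switching condition has not been met. Write $Q_\lambda=U-\frac\lambda2V$, where $V(\mathbf z)=\sum_t\|\mathbf x_t-\mathbf z\|^2$ and $U$ is affine. Some $\mathbf z_0$ has $Q_1(\mathbf z_0)\ge-H$. It follows that $U(\mathbf z_0)\ge-H$ and $V(\mathbf z_0)\le4(\Lambda+H)$.

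For $\mathbf z'=(1-\lambda)\mathbf z_0+\lambda\mathbf z$, we have $V(\mathbf z')\le2V(\mathbf z_0)+2\lambda^2V(\mathbf z)$. Therefore
$$\lambda U(\mathbf z)\le U(\mathbf z')+H\le\Lambda+H+\tfrac14V(\mathbf z')\le3(\Lambda+H)+\tfrac{\lambda^2}2V(\mathbf z).$$
So the prefix contributes at most $3(\Lambda+H)/\lambda$ to (1). The round that triggers the switch adds at most $d$, and the fallback schedule adds at most $H/\lambda$. ∎
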